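# When Can Data Fusion Be Debiased? Minimax Rates for Markov Chains Observed Through Overlapping Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a treatment on a distant outcome must often be learned from several datasets, none of which records both. Debiased estimators are available when the datasets can be chained together in temporal order. Many other patterns of overlap also identify the effect, but their statistical cost has not been characterized. We determine this cost, up to a logarithmic factor, for every pattern of overlap on a Markov chain with $k$ states, with no rank or positivity conditions. With $n$ records per dataset, the minimax error is of order $n^{-1/2}$, $n^{-1/2}+k/n$, $\sqrt{k/n}$ or $1$. An explicit linear system separates the two middle cases. When it is solvable, a solution yields an estimator whose bias is a product of nuisance residuals, even if the nuisance functions are not identified. When it is not, no estimator attains the parametric rate as $k$ grows. In both cases, consistent estimation is possible exactly when $n\gg k/\log k$.

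## 1 Introduction

Many learning problems concern a process that is never observed from start to finish. Long-term treatment effects are estimated by linking short experiments to administrative records (Athey et al., 2019). Predictors are trained without paired inputs and outputs by pairing each with a mediating variable (Yamane et al., 2021). In such settings, each dataset reveals one marginal of an unknown joint distribution.

A substantial literature asks when a collection of marginals identifies an effect (Lee and Bareinboim, 2020; Tikka et al., 2021). Kivva et al. (2026) recently showed, using three overlapping pairwise marginals, that identification can hold even when the do-calculus provides no formula. Estimation theory has not kept pace. General debiasing methods start from an identifying formula or from pathwise differentiability (Jung et al., 2021; Graham et al., 2024). They leave open how many samples an identified effect requires, and which patterns of overlap permit debiasing at all.

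The difficulty already appears for a chain $A\to Z_1\to Z_2\to Y$. Suppose a trial records the treatment and a late biomarker $(A,Z_2)$, a registry records an early biomarker and the outcome $(Z_1,Y)$, and a third study records $(Z_1,Z_2)$. Linking $A$ to $Y$ requires a step backward in time, through a transition matrix that may be singular.

**Contributions.** We classify all designs on a Markov chain by their minimax rate (Theorem 4). The classification rests on a linear system whose solutions we call *straight flows*. A straight flow gives an estimator with product bias on arbitrary state spaces (Theorem 3), and it can exist even when every link from $A$ to $Y$ steps backward. Conversely, every design without one contains the same nondifferentiable three-parameter problem (Proposition 5), which forces a slower rate. We also show that every identified effect can be estimated from fewer samples than there are states (Theorem 6).

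**Related work.** For datasets chained in temporal order, our estimating function is the familiar telescoping correction for nested regressions (Bang and Robins, 2005; Kallus and Uehara, 2020; Chen and Ritzwoller, 2023). We use it with sample splitting (Chernozhukov et al., 2018). Zeng et al. (2024) obtained an upper bound $k/n$ and a lower bound $k/(n\log n)$ for treatment effects with discrete covariates. Our faster rate is the analogue of theirs, and our contribution there is to determine which designs attain it.

Backward steps lead to conditional moment equations with nonunique solutions, as in instrumental variable and proximal inference. In that setting, Kallus et al. (2021) bound the error of a functional by a single projected residual, and our first-order bound is of this kind. Bennett et al. (2023) obtain a product of projected residuals under a source condition on the distribution. We obtain one from the design alone, and prove a converse.

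Our lower bounds use moment matching (Cai and Low, 2011; Wu and Yang, 2016), and our slower rate resembles that of $L_1$ distance estimation (Jiao et al., 2018). Theorem 6 combines unbiased estimation of matrix polynomials, as in Kong and Valiant (2018), with the Bessel smoothing of Orlitsky et al. (2016).

## 2 Problem Setting and Background

Consider variables $Z_0,\dots,Z_L$, where the treatment $A=Z_0$ and the outcome $Y=Z_L$ take values in $\{-1,1\}$. A **design** is a nonempty family $\mathcal S$ of subsets of $\{0,\dots,L\}$. For each $S\in\mathcal S$ we have a dataset with $n$ records of $Z_S=(Z_t)_{t\in S}$. Taking one record from each dataset forms an observational unit $O$, so the data are $O_1,\dots,O_n$. Table 1 shows the design from the introduction.

| Dataset | $A$ | $Z_1$ | $Z_2$ | $Y$ |
|---|---|---|---|---|
| Trial | observed | NA | observed | NA |
| Linking study | NA | observed | observed | NA |
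| Registry | NA | observed | NA | observed |

*Table 1: A design with a backward step.*

**Objective:** We wish to estimate $\psi=\mathbb E[AY]$. When $A$ is assigned by a fair coin, $2\psi$ is the average treatment effect. We study the minimax risk
$$
\mathcal R(n,k)=\inf_{\hat\psi}\sup_{\mathbb P}\ \mathbb E|\hat\psi-\psi|,
$$
where the supremum is over distributions satisfying the assumptions below. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the design. We write $\|\cdot\|$ for the $L_2(\mathbb P)$ norm.

### 2.1 Assumptions

**A1 (Markov property).** $Z_0,\dots,Z_L$ is a Markov chain, possibly inhomogeneous in time.

**A2 (Common population).** All records are independent, and each is drawn from the relevant marginal of the same distribution $\mathbb P$.

**A3 (Finite states).** $Z_1,\dots,Z_{L-1}$ take values in $\{1,\dots,k\}$, where $k\ge2$.

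Transition matrices may be singular and states may be arbitrarily rare. Requiring strictly positive probabilities would not change $\mathcal R$, since the risk of a bounded estimator is continuous in $\mathbb P$. Proposition 1 and Theorem 3 do not use A3.

## 3 Flows on the Design Graph

The **design graph** has vertices $0,\dots,L$. Its edge set $\mathcal E$ consists of the pairs $(i,j)$ with $i<j$ that are recorded together in some dataset. Connectivity always ignores the order of the endpoints.

A **flow** is a vector $\theta\in\mathbb R^{\mathcal E}$ with $\sum_{i<t\le j}\theta_{ij}=1$ for each $t=1,\dots,L$. Equivalently,
$$
\sum_{(i,j)\in\mathcal E}\theta_{ij}(\phi_j-\phi_i)=\phi_L-\phi_0\qquad\text{for all }\phi\in\mathbb R^{L+1}.\tag{1}
$$
A path from $0$ to $L$ gives a flow, with weight $+1$ on forward steps and $-1$ on backward steps. If there is no such path, taking $\phi$ to be the indicator of the component of $0$ shows that there is no flow.

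### 3.1 Straight Flows

Cut the graph between times $t-1$ and $t$. Let $\mathcal K_t^-$ be the set of components of the subgraph induced on $\{0,\dots,t-1\}$, and let $\mathcal K_t^+$ be the set of components on $\{t,\dots,L\}$. We call $\theta$ a **straight flow** if
$$
\sum_{(i,j)\in\mathcal E:\ i\in K,\ j\in K'}\theta_{ij}=\mathbb I(0\in K,\ L\in K')\tag{2}
$$
for all $1\le t\le L$, $K\in\mathcal K_t^-$ and $K'\in\mathcal K_t^+$. Summing (2) over $K$ and $K'$ shows that $\theta$ is indeed a flow.

At every cut, the net flow must pass directly from the component of the treatment to the component of the outcome. Any increasing path from $0$ to $L$ has this property. The system (2) has at most $L^3$ equations in at most $L^2$ unknowns, so it can be solved in polynomial time.

## 4 Methods

### 4.1 Identification

Define the regressions $f_t(Z_t)=\mathbb E[A\mid Z_t]$ and $g_t(Z_t)=\mathbb E[Y\mid Z_t]$. By *candidates* we mean sequences $\tilde f,\tilde g$ of bounded functions with $\tilde f_0(Z_0)=A$ and $\tilde g_L(Z_L)=Y$. Their residuals are
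$$
\delta_f=\sum_{(i,j)\in\mathcal E}\big\|\mathbb E[\tilde f_i(Z_i)-\tilde f_j(Z_j)\mid Z_j]\big\|,\qquad
\delta_g=\sum_{(i,j)\in\mathcal E}\big\|\mathbb E[\tilde g_j(Z_j)-\tilde g_i(Z_i)\mid Z_i]\big\|.
$$
Both depend only on observed marginals, and both vanish at the true regressions by A1. They can also vanish far from the truth. For a flow $\theta$, define
$$
\chi_\theta(O;\tilde f,\tilde g)=A\,\tilde g_0(Z_0)+\sum_{(i,j)\in\mathcal E}\theta_{ij}\,\tilde f_i(Z_i)\{\tilde g_j(Z_j)-\tilde g_i(Z_i)\},
$$
where each term is evaluated on a fixed dataset that records its arguments.

**Proposition 1.** *Assume A1–A2. For any flow $\theta$ and any candidates,*
$$
\mathbb E[\chi_\theta(O;\tilde f,\tilde g)]-\psi=\sum_{(i,j)\in\mathcal E}\theta_{ij}\,\mathbb E[U_i(V_j-V_i)],\tag{3}
$$
*where $U_t=(\tilde f_t-f_t)(Z_t)$ and $V_t=(\tilde g_t-g_t)(Z_t)$. The effect $\psi$ is identified if and only if $0$ and $L$ are connected.*

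In particular, if $|\tilde f_t|\le1$ for all $t$, the bias is at most $2\|\theta\|_\infty\delta_g$.

### 4.2 Nuisance Estimation

For an edge $(i,j)$, let $\hat p_{ij}$ be the empirical distribution of $Z_i$ in the dataset assigned to that edge. Let $\hat{\mathbb E}$ denote empirical conditional expectation in the same dataset. We choose $\hat g$ to minimize
$$
\sum_{(i,j)\in\mathcal E}\sum_z\hat p_{ij}(z)\big\{\hat{\mathbb E}[\tilde g_j(Z_j)\mid Z_i=z]-\tilde g_i(z)\big\}^2\tag{4}
$$
over candidates with values in $[-1,1]$. This is a convex quadratic program. We define $\hat f$ in the same way, with time reversed.

**Proposition 2.** *Under A1–A3, the fits based on $n$ units satisfy $\mathbb E[\delta_f^2]+\mathbb E[\delta_g^2]\lesssim k/n$.*

### 4.3 Debiased Estimation

Although (3) is bilinear in the nuisance errors, those errors need not be small. Proposition 2 controls only the residuals. A straight flow turns (3) into a product of residuals.

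**Theorem 3.** *Under A1–A2, if $\theta$ is a straight flow, then any candidates satisfy*
$$
\big|\mathbb E[\chi_\theta(O;\tilde f,\tilde g)]-\psi\big|\le L\,\|\theta\|_1\,\delta_f\,\delta_g.
$$

> **Algorithm 1: Debiased estimation from overlapping datasets**
>
> **Input:** Units $O_1,\dots,O_n$ from a design that connects $0$ and $L$.
>
> **Output:** An estimate $\hat\psi$.
>
> 1. Solve (2) for $\theta$. If there is no solution, use the flow of any path from $0$ to $L$.
> 2. Fit $\hat f$ and $\hat g$ on half of the units, using every edge of the design.
> 3. Average $\chi_\theta(O;\hat f,\hat g)$ over the other half, and truncate the result to $[-1,1]$.

On general state spaces, step 2 may use any learner with values in $[-1,1]$. Suppose $\theta$ is straight, $\delta_f\delta_g=o_{\mathbb P}(n^{-1/2})$, and the conditional variance of $\chi_\theta$ stays bounded away from zero. Theorem 3 and the Berry–Esseen inequality, applied conditionally on the training half, then give asymptotically valid Wald intervals. The fits themselves need not converge.

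### 4.4 Minimax Rates

Our main result shows that Algorithm 1 is nearly optimal for every design that identifies $\psi$.

**Theorem 4.** *Under A1–A3, every design falls into exactly one of four cases. The bounds hold for all $n\ge1$ and $k\ge2$.*

*(I) If some dataset records both $A$ and $Y$, then $\mathcal R(n,k)\asymp n^{-1/2}$.*

*(II) If no dataset records both and a straight flow exists, then*
$$
1\wedge\Big(\frac1{\sqrt n}+\frac{k}{n\log k}\Big)\ \lesssim\ \mathcal R(n,k)\ \lesssim\ 1\wedge\Big(\frac1{\sqrt n}+\frac kn\Big).
$$

*(III) If $0$ and $L$ are connected and no straight flow exists, then*
$$
1\wedge\sqrt{\frac{k}{n\log k}}\ \lesssim\ \mathcal R(n,k)\ \lesssim\ 1\wedge\sqrt{\frac kn}.
$$

*(IV) If $0$ and $L$ are not connected, then $\mathcal R(n,k)=1$.*

*All lower bounds hold even when $A$ is known to be a fair coin.*

Up to a factor $\log k$, accuracy $\varepsilon$ therefore takes $\varepsilon^{-2}+k/\varepsilon$ samples in case II and $k/\varepsilon^2$ samples in case III. The parametric rate survives up to $k\asymp\sqrt n$ in case II. In case III it is lost as soon as $k\to\infty$.

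The lower bound in case III comes from an obstruction shared by all such designs.

**Proposition 5.** *Suppose $L\ge2$ and no straight flow exists. There is a family of Markov chains, indexed by $\alpha,\gamma\in\{-1,1\}$ and $\beta\in[-1,1]$, in which $A$ is fair, $\psi=c_0\,\alpha\beta\gamma$, and each $Z_S$, $S\in\mathcal S$, has law*
$$
Q_S^0+\alpha\beta\,Q_S^1+\beta\,Q_S^2+\beta\gamma\,Q_S^3.\tag{5}
$$
*The constant $c_0>0$, the finite state space and the signed measures $Q_S^0,\dots,Q_S^3$ depend only on the design.*

The data are affine in $(\alpha\beta,\beta,\beta\gamma)$, while the target is proportional to $(\alpha\beta)(\beta\gamma)/\beta$. This ratio has no linear approximation at the origin. We place one copy of the family in each of order $k$ strata, and show that the resulting errors cannot be averaged away.

### 4.5 Fewer Samples Than States

The logarithms in the lower bounds cannot be removed.

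**Theorem 6.** *Under A1–A3, if $0$ and $L$ are connected and $n\le k\log k$, then $\mathcal R(n,k)\lesssim\sqrt{k/(n\log k)}$.*

In this range, the rate in case III is thus exact up to constants. Theorems 4 and 6 together show that, in cases II and III, $\mathcal R(n,k)\to0$ if and only if $(n\log k)/k\to\infty$.

## 5 Examples

Table 2 lists four designs, writing $ij$ for a dataset that records $(Z_i,Z_j)$.

| | $L$ | Datasets | Increasing path | Case |
|---|---|---|---|---|
| (a) | 3 | 01, 12, 23 | yes | II |
| (b) | 3 | 02, 12, 13 | no | III |
| (c) | 5 | 02, 12, 15, 04, 34, 35 | no | III |
| (d) | 5 | those of (c), and 14 | no | II |

*Table 2: Designs that identify $\psi$.*

Design (b) is that of Table 1. At $t=2$ all components are singletons, so (2) would require the missing edge 03. Design (c) links $A$ to $Y$ by two internally disjoint paths, but this does not help. Equation (2) forces $\theta_{15}=0$ at $t=2$ and $\theta_{15}=1$ at $t=4$.

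In design (d), setting $\theta_{04}=\theta_{15}=1$, $\theta_{14}=-1$ and all other weights to zero solves (2). The three datasets carrying this flow would on their own form design (b). The other four enter only through the nuisance fits, yet they improve the rate from $\sqrt{k/n}$ to $n^{-1/2}+k/n$. To see why, note that (3) reduces to $-\mathbb E[U_1V_4]$. Datasets 02 and 12 make $\mathbb E[U_1\mid Z_2]$ small, and datasets 34 and 35 make $\mathbb E[V_4\mid Z_3]$ small.

## 6 Discussion

For Markov chains, connectivity of the design decides whether the effect is identified, and the system (2) decides whether it can be debiased. Both conditions can be checked before any data are collected. The results extend to any two binary variables in a tree-structured Markov network, by intersecting each dataset with the path between them. The upper bounds ignore the remaining variables, and the lower bounds set them to constants.

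Our bounds leave a gap of at most $\log k$ in case II, and of at most $\sqrt{\log k}$ in case III when $n>k\log k$. We have not optimized the dependence on $L$. Future work could address unequal sample sizes and graphical models beyond trees.

## Appendix A. Proofs

### A.1 Lemmas

Throughout, $T_J$ is the Chebyshev polynomial of degree $J$.

**Lemma 7.** *For odd $J$, there is a random pair $(\xi,\epsilon)\in[-1,1]\times\{-1,1\}$ such that $\mathbb E\xi^2\le J^{-2}$ and $\mathbb E[\epsilon P(\xi)]=P'(0)/(4J)$ for every polynomial $P$ of degree at most $2J$.*

*Proof.* Let $T=T_{4J}$, with zeros $x_l$. We have $T(0)=1$, $T'(0)=0$, $|T'(x_l)|\ge4J$ and $\sum_lx_l^{-2}=-T''(0)=(4J)^2$. If $\deg Q\le4J$, the residues of $Q(x)/\{x^2T(x)\}$ sum to zero. Hence
$$
Q'(0)=\sum_l\nu_lQ(x_l),\qquad \nu_l=-\frac1{x_l^2T'(x_l)},\qquad\sum_l|\nu_l|\le4J.
$$
The even polynomial $F(x)=\{T_J(x)/(Jx)\}^2$ has degree $2J-2$ and $F(0)=1$. On $[-1,1]$ it satisfies $0\le F(x)\le1\wedge(Jx)^{-2}$.

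Let $(\xi,\epsilon)=(x_l,\operatorname{sign}\nu_l)$ with probability $|\nu_l|F(x_l)/(4J)$. With the remaining probability, let $\xi=0$ and let $\epsilon$ be fair. The bound on $F$ gives the first claim, and taking $Q=PF$ gives the second. ∎

**Lemma 8.** *Let $\mathcal L(x)$ be the joint mass function of finitely many independent Poisson variables with means $a_v+b_v(x_0+hx)^2$. Here $x_0,h$ are real, $a_v,b_v\ge0$ and $\sum_vb_v\le N$. If $128Nh^2\le J$, then for $|x|\le2$, $\mathcal L(x)$ is within $4^{-J}$ in $\ell_1$ of its Taylor polynomial of degree $2J$ at zero.*

*Proof.* Each entry of $\mathcal L$ is entire. For complex $\mu$ we have $\sum_j|e^{-\mu}\mu^j/j!|=e^{|\mu|-\operatorname{Re}\mu}$. Since $|w^2|-\operatorname{Re}(w^2)=2(\operatorname{Im}w)^2$, it follows that $\|\mathcal L(x)\|_1\le e^{2Nh^2|x|^2}\le e^J$ on the circle $|x|=8$. By Cauchy's formula, the $j$th Taylor coefficient has $\ell_1$ norm at most $8^{-j}e^J$. The remainder is therefore at most $e^J\sum_{j>2J}4^{-j}\le4^{-J}$. ∎

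**Lemma 9.** *Let $1\le b\le k$, $\rho=k/b$, $p\in[0,1]$ and $d=p+1/k$. For $X\sim\mathrm{Poisson}(bp)$, put $\hat w=b\,G(X+1)$, where $G(j)=\{1-(-\rho)^j/j!\}/j$. Then, with absolute constants,*
$$
d\,\mathbb E\hat w\asymp1,\qquad\operatorname{Var}(d\hat w)\lesssim e^{5\rho}/(kd).
$$

*Proof.* If $p=0$, then $\hat w=b+k$. Otherwise, summing the Poisson series gives
$$
p\,\mathbb E\hat w=1-e^{-bp}\Lambda(kp)=(1-e^{-bp})+e^{-bp}\{1-\Lambda(kp)\},
$$
where $\Lambda(x)=\sum_j(-x)^j/(j!)^2$ is the Bessel function of order zero evaluated at $2\sqrt x$. We have $\Lambda(x)=1-x+O(x^2)$ near zero, $|\Lambda(x)|<1$ for $x>0$, and $\Lambda(x)\to0$ at infinity. Thus $1-\Lambda(x)\asymp1\wedge x$. As $b\le k$, this gives $p\,\mathbb E\hat w\asymp1\wedge kp$, which is the first claim.

Since $\rho^j/j!\le e^{2\rho}2^{-j}$, we have $|G(j+1)-G(j)|\lesssim e^{2\rho}j^{-2}$. The Poisson Poincaré inequality, $\operatorname{Var}\varphi(X)\le\mathbb E[X]\,\mathbb E\{\varphi(X+1)-\varphi(X)\}^2$, gives
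$$
\operatorname{Var}\hat w\lesssim e^{4\rho}b^2\cdot bp\cdot\mathbb E(X+1)^{-4}\lesssim e^{4\rho}b^2(1+bp)^{-3}.
$$
The second claim follows from $1+bp\ge bd$ and $1/b\le e^\rho/k$. ∎

### A.2 Proof of Proposition 1

By A1, $\mathbb E[f_i(Z_i)\tilde g_j(Z_j)]=\mathbb E[A\tilde g_j(Z_j)]$ whenever $i\le j$. Applying (1) with $\phi_t=\mathbb E[A\tilde g_t(Z_t)]$ gives
$$
\mathbb E[\chi_\theta(O;f,\tilde g)]=\psi.\tag{6}
$$
The bias at $(\tilde f,\tilde g)$ is therefore $\sum\theta_{ij}\mathbb E[U_i\{\tilde g_j(Z_j)-\tilde g_i(Z_i)\}]$. Since $\mathbb E[g_j(Z_j)-g_i(Z_i)\mid Z_i]=0$, this proves (3).

Suppose $0$ and $L$ are connected. The observed marginals determine the nonempty set of candidates with $\delta_g=0$. By (6), each of them satisfies $\mathbb E[A\tilde g_0(Z_0)]=\psi$, so $\psi$ is identified.

Otherwise, let $A$ be fair and compare two chains. In the first, $Z_t=A$ for all $t$. In the second, $Z_t=A$ on the component of $0$ and $Z_t=-A$ elsewhere. Each dataset lies within one component, so it has the same law in both chains. The targets are $1$ and $-1$. ∎

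### A.3 Proof of Proposition 2

Fix an edge and define
$$
\Gamma_{ij}=\sup_{\|\varphi\|_\infty\le1}\sum_z\hat p_{ij}(z)\big\{(\hat{\mathbb E}-\mathbb E)[\varphi(Z_j)\mid Z_i=z]\big\}^2.
$$
By convexity, the supremum is attained at one of at most $2^k$ sign vectors. Fix such a $\varphi$ and condition on the sampled values of $Z_i$. By Hoeffding's lemma, the variables
$$
X_z=\sqrt{n\hat p_{ij}(z)}\,(\hat{\mathbb E}-\mathbb E)[\varphi(Z_j)\mid Z_i=z]
$$
are independent, centered and sub-Gaussian with variance proxy one. Thus $\mathbb Ee^{X_z^2/4}\le\sqrt2$. It follows that $\mathbb Ee^{n\Gamma_{ij}/4}\le2^{3k/2}$, and Jensen's inequality gives $\mathbb E\Gamma_{ij}\le5k/n$.

The true $g$ is feasible in (4), with objective at most $\sum\Gamma_{ij}$. Let $r_{ij}(z)=\mathbb E[\hat g_j(Z_j)\mid Z_i=z]-\hat g_i(z)$, with the fit held fixed. The triangle inequality gives
$$
\sum_{(i,j)}\sum_z\hat p_{ij}(z)r_{ij}(z)^2\le4\sum_{(i,j)}\Gamma_{ij}.
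$$
Let $p_i$ be the law of $Z_i$. Since $|r_{ij}|\le2$,
$$
\sum_zp_ir_{ij}^2\le2\sum_z\hat p_{ij}r_{ij}^2+4\sum_z(p_i-2\hat p_{ij})_+.
$$
By the Chernoff bound, each positive part has expectation at most $p_i(z)e^{-np_i(z)/8}\le3/n$. Hence $\mathbb E\delta_g^2\lesssim k/n$. The reversed chain is Markov, so the same argument applies to $\hat f$. ∎

### A.4 Proof of Theorem 3

Fix a time $s$. For an edge $(i,j)$ with $j\le s$, A1 gives
$$
\mathbb E[U_i-U_j\mid Z_s]=\mathbb E\big[\mathbb E[U_i-U_j\mid Z_j]\,\big|\,Z_s\big].
$$
The norm of this variable is at most the contribution of $(i,j)$ to $\delta_f$. Summing along a simple path shows that $\|\mathbb E[U_i-U_{i'}\mid Z_s]\|\le\delta_f$ whenever $i,i'$ are connected within $\{0,\dots,s\}$. Likewise, $\|\mathbb E[V_j-V_{j'}\mid Z_s]\|\le\delta_g$ whenever $j,j'$ are connected within $\{s,\dots,L\}$. Past and future are independent given $Z_s$, so for such indices
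$$
\big|\mathbb E[(U_i-U_{i'})(V_j-V_{j'})]\big|\le\delta_f\delta_g.\tag{7}
$$

For $s\le j$, let $\sigma_s(j)$ be the smallest vertex connected to $j$ within $\{s,\dots,L\}$. For an edge $(i,j)$ we have $\sigma_i(j)=i$ and $\sigma_j(j)=j$. Therefore
$$
V_j-V_i=\sum_{t=i+1}^j\big\{V_{\sigma_t(j)}-V_{\sigma_{t-1}(j)}\big\}.
$$
The $t$th summand depends on $j$ only through its component $K'\in\mathcal K_t^+$. Denote it by $\Delta_{t,K'}$. The right side of (3) becomes
$$
\sum_{t=1}^L\ \sum_{K\in\mathcal K_t^-,\,K'\in\mathcal K_t^+}\ \sum_{(i,j)\in\mathcal E:\ i\in K,\,j\in K'}\theta_{ij}\,\mathbb E[U_i\Delta_{t,K'}].
$$
The two indices in $\Delta_{t,K'}$ are connected within $\{t-1,\dots,L\}$. By (7) with $s=t-1$, replacing every $U_i$ by $U_{\min K}$ changes the sum by at most $L\|\theta\|_1\delta_f\delta_g$. After this replacement, (2) eliminates all terms except those with $0\in K$. These vanish because $U_0=0$. ∎

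### A.5 Proof of Proposition 5

Index the equations in (2) by $r=(t_r,K_r,K_r')$. Since the system has no solution, some linear combination of its equations reads $0=1$. That is, there are real numbers $\lambda_r$ with
$$
\sum_r\lambda_r\,\mathbb I(i\in K_r,\ j\in K'_r)=\begin{cases}0,&(i,j)\in\mathcal E,\\1,&(i,j)=(0,L).\end{cases}\tag{8}
$$

**A product of matrices.** Let the *phases* be the indices $r$ together with two symbols, in and out. Let $N_s$ be the matrix indexed by phases whose only nonzero entries are
$$
N_s(\mathrm{in},r)=\alpha\lambda_r\mathbb I(s\in K_r),\qquad N_s(r,\mathrm{out})=-\gamma\,\mathbb I(s\in K'_r).
$$
Since $K_r$ and $K_r'$ are disjoint, $N_s^2=0$.

For $i<j$, let $D_{ij}$ be diagonal, with entry $D_{ij}(r)=\beta$ if $i<t_r\le j$ and all other diagonal entries equal to one. Define
$$
B_{ij}=(I+N_i)D_{ij}(I-N_j).
$$
Then $B_{is}B_{sj}=B_{ij}$ for $i<s<j$. The diagonal of $B_{ij}$ is that of $D_{ij}$, and its other possibly nonzero entries are
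$$
\begin{aligned}
B_{ij}(\mathrm{in},r)&=\alpha\lambda_r\{D_{ij}(r)\mathbb I(i\in K_r)-\mathbb I(j\in K_r)\},\\
B_{ij}(r,\mathrm{out})&=\gamma\{D_{ij}(r)\mathbb I(j\in K'_r)-\mathbb I(i\in K'_r)\},\\
B_{ij}(\mathrm{in},\mathrm{out})&=\alpha\beta\gamma\sum_r\lambda_r\mathbb I(i\in K_r,\ j\in K'_r).
\end{aligned}
$$
Suppose $(i,j)$ is an edge. The last entry is then zero by (8). For each $r$ there are two possibilities.

- If $i<t_r\le j$, the entries at $(\mathrm{in},r)$, $(r,r)$ and $(r,\mathrm{out})$ are fixed multiples of $\alpha\beta$, $\beta$ and $\beta\gamma$, respectively.
- Otherwise, $i$ and $j$ lie in one component on the same side of the cut at $t_r$. These three entries are then $0$, $1$ and $0$.

**The chain.** Let $\Pi$ be the stochastic matrix that moves from in to a uniformly chosen phase, moves from $r$ uniformly to $\{r,\mathrm{out}\}$, and is absorbed at out. It is positive wherever any $B_{ij}$ can be nonzero. Choose $\eta>0$ such that $\eta|B_{s-1,s}|\le\Pi$ entrywise, for all $s$ and all parameter values.

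A state is a pair $(u,\sigma)$ consisting of a phase and a sign. Start at $(\mathrm{in},A)$ with $A$ fair, and at step $s$ move to $(u',\sigma')$ with probability
$$
\tfrac12\{\Pi(u,u')+\eta\,\sigma\sigma'B_{s-1,s}(u,u')\}.
$$
Summing over intermediate signs removes the cross terms. The transition probability from time $i$ to time $j$ is therefore
$$
\tfrac12\{\Pi^{j-i}(u,u')+\eta^{j-i}\sigma\sigma'B_{ij}(u,u')\}.\tag{9}
$$
Let $Z_1,\dots,Z_{L-1}$ be these states. Let $Y$ be the final sign if the final phase is out, and an independent fair sign otherwise. By (8), $\psi=\eta^LB_{0L}(\mathrm{in},\mathrm{out})=\eta^L\alpha\beta\gamma$.

**The observed laws.** Because $A$ is fair, the law of any single state is free of the parameters. The joint law of the states at the times in $S$ is such a marginal multiplied by factors (9), one for each consecutive pair in $S$. Each of these pairs is an edge.

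The product vanishes identically unless the phases have the form $\mathrm{in},\dots,\mathrm{in},r,\dots,r,\mathrm{out},\dots,\mathrm{out}$ for a single $r$, where blocks may be empty. In that case only a factor with $i<t_r\le j$ can depend on the parameters. There is at most one such factor, and it is affine in one of $\alpha\beta$, $\beta$ and $\beta\gamma$. This gives the form (5). Replacing the final state by $Y$ applies a fixed kernel, which preserves that form. ∎

### A.6 Proof of Theorem 4

**Upper bounds.** The estimator $0$ has risk at most one, and case I uses a sample mean. For $n\ge2$, the average in Algorithm 1 has conditional variance $O(1/n)$. By Propositions 1 and 2, its expected absolute conditional bias is $O(\sqrt{k/n})$. If the flow is straight, Theorem 3 and the Cauchy–Schwarz inequality improve this to $O(k/n)$.

**Elementary lower bounds.** Case IV follows from the two chains in A.2. For any design, let $Z_t=A$ for $t<L$, and let $Y$ be $A$ times an independent sign with mean $\pm c/\sqrt n$. The two resulting experiments have Kullback–Leibler divergence $O(c^2)$, even if all variables are recorded. Le Cam's method gives $\mathcal R\gtrsim n^{-1/2}$.

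This bound settles cases II and III when $k$ is bounded. Since $\mathcal R$ is nonincreasing in $n$, we may assume that $n$ and $k$ both exceed any given constant. We also have $L\ge2$ in these cases.

**A common reduction.** Let $m=\lfloor ck\rfloor$, with $c$ small enough that the constructions below use at most $k$ states. Let $J$ be the smallest odd integer with $J\ge\log m$, and put
$$
N=2n|\mathcal S|,\qquad h=\sqrt{\frac J{128N}}\wedge\frac J{\sqrt m},\qquad s=\frac{\sqrt m\,h}{J}\asymp1\wedge\sqrt{\frac k{n\log k}}.
$$

Consider chains indexed by strata $l$, with fair treatments and targets $\psi_l$. Give them weights $p_l\ge0$ with sum $\Sigma\ge1$. Draw a label $l$ with probability $p_l/\Sigma$, run that chain, and append the label to $Z_1,\dots,Z_{L-1}$. The result is a Markov chain with a fair treatment and target $\psi=\sum_lp_l\psi_l/\Sigma$.

Suppose each dataset has a $\mathrm{Poisson}(2n\Sigma)$ number of records, with labels revealed. The cell counts are then independent Poisson variables. In stratum $l$, their means are $2np_l$ times the cell probabilities. With probability at least $1-|\mathcal S|e^{-n/4}\ge0.95$, every dataset has at least $n$ records. On this event, any estimator for the original experiment can be applied to random subsamples of size $n$.

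We define two priors, denoted $+$ and $-$. Independently in each of $m$ strata, draw a pair $(\xi,\epsilon)$ as specified below and an independent fair sign $\alpha$. Set $\gamma=\pm\alpha\epsilon$. Write $\mathcal L_{\alpha\gamma}(\xi)$ for the law of the counts in that stratum. The two prior mixtures of this law differ by
$$
\mathbb E[\epsilon H(\xi)],\qquad H=\tfrac12\sum_{\alpha,\gamma}\alpha\gamma\,\mathcal L_{\alpha\gamma}.
$$
In each case we verify two claims.

1. Lemma 8 applies to each $\mathcal L_{\alpha\gamma}$, and the Taylor polynomial of $H$ of degree $2J$ contributes zero to $\mathbb E[\epsilon H(\xi)]$.
2. For some $\Delta>0$, the prior $\pm$ gives $\pm\psi\ge\Delta$ with probability at least $0.9$.

By the first claim, the two mixtures for the full data are within $m4^{-J}\le0.1$ in total variation. The two error probabilities of any test thus sum to at least $0.9$. By the second claim, the sign of an estimator with worst-case risk $R$ errs with probability at most $0.15+R/\Delta$ under either prior. Hence $\mathcal R\ge0.3\Delta$.

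**Case III.** Take $(\xi,\epsilon)$ from Lemma 7 and put $q=1/m$. Use the chain of Proposition 5 with
$$
x=(\sqrt q+h\xi)^2,\qquad p=x+q,\qquad\beta=\frac{x-q}{x+q}.
$$
By (5), the vector of Poisson means for dataset $S$ is
$$
2n\{(x+q)Q_S^0+(x-q)(\alpha Q_S^1+Q_S^2+\gamma Q_S^3)\}.
$$
This equals $2nx$ times the law at $\beta=1$ plus $2nq$ times the law at $\beta=-1$, so Lemma 8 applies.

At $\xi=0$ the means are free of $(\alpha,\gamma)$, and their derivatives in $\xi$ are affine in $(\alpha,\gamma)$. Summation against $\alpha\gamma$ annihilates affine functions, so the chain rule gives $H'(0)=0$. Lemma 7 now yields the first claim.

The target is $c_0W/\Sigma$, where $W=\pm\sum_l\epsilon_l(2\sqrt q\,h\xi_l+h^2\xi_l^2)$. Lemma 7 and $h\le J\sqrt q$ give
$$
\mathbb EW=\pm s/2,\qquad\operatorname{sd}(W)\le3Js/\sqrt m,\qquad\mathbb E\Sigma\le3+2s^2\le5.
$$
Also $\Sigma\ge mq=1$. Since $J/\sqrt m\to0$, the inequalities of Chebyshev and Markov give the second claim with $\Delta=c_0s/400$.

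**Case II.** Take two independent pairs from Lemma 7, and let $\xi=\xi'+\xi''$ and $\epsilon=\epsilon'\epsilon''$. Then $|\xi|\le2$, $\mathbb E\xi^2\le4/J^2$, and $\mathbb E[\epsilon P(\xi)]=P''(0)/(4J)^2$ whenever $\deg P\le2J$.

Give the stratum weight $p=h^2\xi^2$. Within it, let $Z_1=\dots=Z_{L-1}$ be a fair sign $\sigma$, and let $A=\alpha\sigma$ and $Y=\gamma\sigma$. Add one further stratum of weight one, the same under both priors, in which $A$ and $Y$ are independent fair signs and the other variables are constant.

No dataset records both $A$ and $Y$. Each Poisson mean is therefore $2nh^2\xi^2$ times a probability that is affine in $(\alpha,\gamma)$. Lemma 8 applies with $x_0=0$. At $\xi=0$ the means and their first derivatives vanish, and their second derivatives are affine in $(\alpha,\gamma)$. Hence $H''(0)=0$, which gives the first claim.

The target is $W/\Sigma$, where $W=\pm\sum_l\epsilon_lh^2\xi_l^2$. We have
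$$
\mathbb EW=\pm s^2/8,\qquad\operatorname{sd}(W)\le4Js^2/\sqrt m,\qquad\mathbb E\Sigma\le1+4s^2\le5.
$$
The second claim follows with $\Delta=s^2/1600$. Combining this with $\mathcal R\gtrsim n^{-1/2}$ completes the proof. ∎

### A.7 Proof of Theorem 6

Let $J=\lfloor c_1\sqrt{n\log k/k}\rfloor$ for a small constant $c_1$. If $J=0$, the claim follows from $\mathcal R\le1$. Otherwise set $b=k\wedge\lfloor n/(10J)\rfloor\ge1$ and $\rho=k/b$. We approximate $\psi$ to within $O(1/J)$ using a matrix polynomial, and then estimate the approximation without bias.

**Notation.** Restrict the design graph to a simple path from $0$ to $L$, with its flow $\theta$. We use arrays indexed by a vertex and a state, or by an edge and a state. Give the entries $(i,z)$ and $((i,j),z)$ the weight $d=p_i(z)+1/k$, where $p_i$ is the law of $Z_i$. Let $D$ be the diagonal matrix of these weights on either kind of array, and let $\|x\|_D^2=x^\top Dx$. The weights sum to $O(1)$.

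Define the matrix $M$ by
$$
(Mx)_{ij}(z)=\mathbb E[\mathbb I(Z_i=z)\{x_j(Z_j)-x_i(Z_i)\}].
$$
Each absolute row or column sum is at most twice the corresponding weight. Hence $D^{-1}M$ and $D^{-1}M^\top$ have norm at most two in $\|\cdot\|_\infty$ and, by the Schur test, in $\|\cdot\|_D$.

Let $w=\mathbb E\hat w\asymp1/d$ be given entrywise by Lemma 9. Let $W=\operatorname{diag}(w)$ on edge arrays. Let $W_0$ be the corresponding matrix on vertex arrays, with its entries at vertex $L$ set to zero.

**Approximation.** Put $H=\eta W_0M^\top WM$. On arrays with $x_L=0$, this operator is self-adjoint for the inner product $\langle x,x'\rangle=\sum xx'/w$, and $\langle x,Hx\rangle=\eta(Mx)^\top W(Mx)$. For a small absolute constant $\eta$, its spectrum lies in $[0,1]$.

Define $P$ by $P(v^2)=(-1)^JT_{2J+1}(v)/\{(2J+1)v\}$. Then $\deg P=J$, $P(0)=1$, and $vP(v)^2\le J^{-2}$ on $[0,1]$. The absolute values of its coefficients sum to at most $C^J$.

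Let $g^\circ$ equal $g_L$ at vertex $L$ and zero elsewhere. Since $Mg=0$,
$$
\bar g:=P(H)g^\circ=g+P(H)(g^\circ-g).
$$
The array $g^\circ-g$ vanishes at vertex $L$ and has norm $O(1)$. Thus $\bar g_L=g_L$ and $(M\bar g)^\top W(M\bar g)\lesssim J^{-2}$. By (6) and the Cauchy–Schwarz inequality,
$$
\big|\mathbb E[A\bar g_0(Z_0)]-\psi\big|\le\|M\bar g\|_1\lesssim1/J.\tag{10}
$$

**Estimation.** Suppose for now that the supply of units is unlimited. Estimate $M$ by its empirical version from a batch of $b$ units. Estimate $W$ and $W_0$ by Lemma 9, each from a batch of $\mathrm{Poisson}(b)$ units. Compute estimates of $Hg^\circ,\dots,H^Jg^\circ$ recursively, using a fresh batch for each matrix factor. Combining them with the coefficients of $P$ gives an unbiased estimate $\hat g$ of $\bar g$. Let $\hat\psi$ be the average of $A\hat g_0(Z_0)$ over one more batch of $b$ units.

Call a random array $x$ *$B$-regular* if $\|\mathbb Ex\|_\infty\le B$ and
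$$
\operatorname{Var}(\zeta^\top Dx)\le B^2\|\zeta\|_D^2/k\quad\text{for every fixed }\zeta.
$$
Since $d\ge1/k$, every entry of such an array has second moment at most $2B^2$.

One step of the recursion applies $D^{-1}\hat M$, $D\hat W$, $D^{-1}\hat M^\top$ and $\eta D\hat W_0$ in turn. The factors $D$ cancel and serve only the analysis. Let $\hat F$ be any one of these four matrices, with mean $F$, and let $x$ be $B$-regular and independent of $\hat F$. Then
$$
\operatorname{Var}(\zeta^\top D\hat Fx)=\operatorname{Var}(\zeta^\top DFx)+\mathbb E\operatorname{Var}(\zeta^\top D\hat Fx\mid x).
$$
The matrix $F$ is bounded in both norms. So $\|\mathbb E\hat Fx\|_\infty\lesssim B$, and the first term is $O(B^2\|\zeta\|_D^2/k)$. We bound the second term separately for the two kinds of factor.

- For $\hat M$ and $\hat M^\top$, we average $b$ independent terms. Each is a sum of $O(1)$ products of an entry of $\zeta$ and an entry of $x$. An entry of $\zeta$ is selected with probability at most its weight $d$. The second term is therefore $O(B^2\|\zeta\|_D^2/b)$.
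- For $\hat W$ and $\hat W_0$, the Poisson counts are independent across states within each of the $O(1)$ vertices or edges. By Lemma 9, the second term is at most $CB^2\sum\zeta^2d^2\operatorname{Var}(d\hat w)\lesssim e^{5\rho}B^2\|\zeta\|_D^2/k$.

Since $\rho\ge1$, the array $\hat Fx$ is $e^{C\rho}B$-regular. The initial array $g^\circ$ is $1$-regular. By induction and the triangle inequality, $\hat g$ is $e^{C\rho J}$-regular. Conditioning on $\hat g$ then gives $\operatorname{Var}\hat\psi\le e^{C\rho J}/k$, after enlarging $C$.

The assumption $n\le k\log k$ implies
$$
\rho J\le J+20kJ^2/n\le(c_1+20c_1^2)\log k.
$$
For small $c_1$, the variance is thus at most $k^{-1/2}$. Together with (10), this gives
$$
\mathbb E|\hat\psi-\psi|\lesssim J^{-1}+k^{-1/4}\lesssim\sqrt{k/(n\log k)}.
$$

Finally, the fixed batches use at most $0.3n$ units, and the Poisson batches have total mean size at most $0.2n$. The procedure needs more than $n$ units with probability at most $e^{-cn}$. Return zero on that event, and otherwise truncate $\hat\psi$ to $[-1,1]$. This adds at most $e^{-cn}\lesssim n^{-1/2}$ to the risk, which the bound absorbs. ∎
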